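\documentclass[11pt]{amsart}
\usepackage[totalwidth=450pt,totalheight=630pt,centering]{geometry}
\usepackage{amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Maximal probabilities of polynomials]{Maximal probabilities of polynomials\\ in independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend Kesten's concentration inequality from sums to polynomials of bounded degree in independent, sufficiently spread, real random variables. If the variables have atoms of mass at most $1/\ell$, and if a polynomial of degree at most $d$ cannot be made identically zero by fixing fewer than $m$ of them, then its largest possible probability of vanishing is asymptotic to $d\sqrt{6/\pi}/(\ell\sqrt m)$, for $d$ fixed and $\ell,m\to\infty$.
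\end{abstract}

\maketitle

For a real random variable $Y$ and $\lambda\ge0$, put $Q(Y,\lambda):=\sup_{y}\P(y\le Y\le y+\lambda)$. Throughout, $X=(X_1,\ldots,X_n)$ has independent real coordinates, $d\in\N:=\{1,2,\ldots\}$, and $f(x)=\sum_\alpha a_\alpha x^\alpha$ is a real polynomial of degree at most $d$. The letters $c$ and $C$ denote strictly positive constants which may change from line to line and depend on $d$ only, in particular not on $n$.

Call $f$ \emph{$m$-robust} if no substitution of real numbers for fewer than $m$ variables turns it into the zero polynomial, and let
\[
 c^{(d)}_{\ell,m}\,:=\,\sup\P\big(f(X)=0\big)\qquad(\ell,m\in\N),
\]
with the supremum over all $n$, all $m$-robust $f$, and all $X$ with $Q(X_i,0)\le1/\ell$ for every $i$. Write $\UU_\ell$ for the uniform law on $\{0,\ldots,\ell-1\}$. By Rogozin \cite{Rog} and Leader and Radcliffe \cite{LR}, $c^{(1)}_{\ell,m}$ is the largest atom $c_{\ell,m}$ of $\UU_\ell^{*m}$, and Mattner and Roos \cite{MR} proved
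\begin{equation}\label{MRineq}
 c_{\ell,m}\,<\,\sqrt{\frac6{\pi(\ell^2-1)m}}\qquad(\ell\ge2,\ m\ge3).
\end{equation}
So for sums, the gain $1/\ell$ from the spread of each variable is multiplied by the gain $1/\sqrt m$ from their number. We show that the same happens in every degree, and we find the asymptotically optimal constant. For $I\subset\{1,\ldots,n\}$, let
\[
 w(f,I)\,:=\,\Big(\sum_{|\alpha|=d,\ \operatorname{supp}\alpha\subset I}a_\alpha^2\Big)^{1/2},
 \qquad w(f)\,:=\,w(f,\{1,\ldots,n\}).
\]
Adding a constant to $f$, or fixing variables outside $I$, does not change $w(f,I)$.

\begin{theorem}\label{T1}
Let $f$ have degree less than $q$ in each single variable, where $q\in\{2,\ldots,d+1\}$. Let $I_1,\ldots,I_m$ be disjoint sets of indices, and let $\ell_1,\ldots,\ell_m\ge q$ be integers with $Q(X_i,1)\le1/\ell_j$ for $i\in I_j$. Then
\begin{equation}\label{Main1}
 Q\big(f(X),1\big)\,\le\,C\,\Big(\sum_{j=1}^m\ell_j^2\,\min\{1,w(f,I_j)^2\}\Big)^{-1/2}.
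\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
For $\ell,m\in\N$ with $\ell>d$, we have
\begin{equation}\label{Main2}
 c^{(d)}_{\ell,m}\,\le\,\frac{d\sqrt{6/\pi}+C\,(\ell^{-1/4}+m^{-1/2})}{\ell\sqrt m},
\end{equation}
and $\ell\sqrt m\,c^{(d)}_{\ell,m}\to d\sqrt{6/\pi}$ for $d$ fixed and $\min\{\ell,m\}\to\infty$.
\end{theorem}

\noindent\textbf{Remarks.}
\begin{enumerate}[label=\textbf{(\alph*)},wide]

\item The choice $q=d+1$ is always allowed, and it cannot be lowered in general, since $\sum_j\prod_{k=0}^{d-1}(x_j-2k)$ vanishes on $\{0,2,\ldots,2d-2\}^m$. If all $w(f,I_j)\ge1$, then the bound \eqref{Main1} is of the best possible order for every choice of the $\ell_j$. To see this, take $f=(x_1+\ldots+x_m)^d$, let $X_j/2$ have law $\UU_{\ell_j}$, and apply Chebyshev's inequality to the sum.

\item If every $X_i$ has a density bounded by $1$ and $w(f)>0$, then
\begin{equation}\label{CW}
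 Q\big(f(X),\varepsilon\,w(f)\big)\,\le\,C\,\varepsilon^{1/d}\qquad(\varepsilon>0).
\end{equation}
Indeed, with $\lambda:=\varepsilon^{1/d}\le1/(d+1)$, apply Theorem \ref{T1} to $X/\lambda$ and $f(\lambda x)/(\varepsilon w(f))$, with $m=1$ and $\ell_1=\lfloor1/\lambda\rfloor$. The example $f=x_1^d$ shows that the exponent is optimal. For identically distributed log-concave $X_i$, Glazer and Mikulincer \cite{GM} derive such a bound from the Carbery--Wright inequality \cite{CW}. For $d=1$ see Rudelson and Vershynin \cite{RV}, and for recent work on multi-affine polynomials see \cite{AFY}. We know of no earlier proof of \eqref{CW} for general $f$ and merely bounded densities.

\item For $d=1$, Theorem \ref{T1} is Kesten's inequality \cite{Kes} in the form given by Miroshnikov and Rogozin \cite{MiR}, restricted to summands of concentration at most $1/2$. Explicit constants for sums are due to Bretagnolle \cite{Bre}. We have not tried to optimize $C$.

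\item Suppose that $f$ has $m$ monomials of degree $d$ in pairwise disjoint sets of variables, and that $Q(X_i,0)\le1/\ell$ for all $i$, with $\ell\ge q$ and $q$ as in Theorem \ref{T1}. Then
\begin{equation}\label{Atoms}
 Q\big(f(X),0\big)\,\le\,\frac C{\ell\sqrt m}.
\end{equation}
For by Lemma \ref{Lmix} below we may take the $X_i$ uniform on $\ell$ points, and then \eqref{Main1} applies after rescaling the variables and $f$.

Each of the two factors in \eqref{Atoms} was known by itself. The bound $d/\ell$ is the Schwartz--Zippel lemma \cite{Sch}. The bound $C/\sqrt m$, for multilinear polynomials in random signs, is the subject of the polynomial Littlewood--Offord problem. Following Costello, Tao and Vu \cite{CTV}, it was obtained up to a factor $m^{o(1)}$ by Meka, Nguyen and Vu \cite{MNV}, for $d=2$ by Kwan and Sauermann \cite{KS}, and in general by Grebennikov \cite{Gre}, whose paper is the closest to ours. The usual passage from signs to other laws, by conditioning on two-point sets, yields no factor $1/\ell$.

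\item Theorem \ref{T2} says that $d$ parallel hyperplanes through the middle of $\{0,\ldots,\ell-1\}^m$ are asymptotically extremal. There are irreducible extremal examples as well. Let $\ell\ge4$ be even and let the $X_i$ be uniform on $\{\pm\sqrt k:1\le k\le\ell/2\}$. Then the largest atom of $X_1^2+\ldots+X_m^2$ is $c_{\ell/2,m}$, which is asymptotic to $2\sqrt{6/(\pi(\ell^2-4)m)}$ as $m\to\infty$. This also shows that $d\,c_{\ell,m}$ is not an upper bound when $\ell$ is fixed.

\item Characteristic functions are replaced here by an operator measuring the degree of a function on a grid. The rank estimate in Lemma \ref{Lsens} is the one behind Kronecker's theorem on Hankel operators with rational symbols. As far as we recall, the argument of \cite{Gre} for random signs also passes through the influences of rational functions, and we claim no novelty for that idea. Lemma \ref{Lsym} is a classical property of persymmetric Jacobi matrices, see \cite{dBG}, and the second moment estimate in Lemma \ref{Lloc} follows \cite{GM}.
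\end{enumerate}
\medskip

Five lemmas prepare the proof of Theorem \ref{T1}. A subset of $\R$ is called \emph{separated} if its points have mutual distances at least $1$. We often use that the uniform law on a finite set is a mixture of the uniform laws on its subsets of any given size.

\begin{lemma}\label{Lmix}
If $\ell\in\N$, $\lambda\ge0$ and $Q(Y,\lambda)\le1/\ell$, then the law of $Y$ is a mixture of uniform laws on sets of $\ell$ distinct points with mutual distances at least $\lambda$.
\end{lemma}

\begin{proof}
Let $H$ be the left-continuous quantile function of $Y$, and take the points $H((V+k)/\ell)$, $0\le k<\ell$, with $V$ uniform on $]0,1[$. If $H(u+1/\ell)-H(u)<\lambda$, then for $u'$ slightly below $u$ the interval $[H(u'),H(u+1/\ell)]$ has length less than $\lambda$ and probability more than $1/\ell$, which is impossible. If $H(u+1/\ell)=H(u)$, then this value is an atom of mass exactly $1/\ell$ and determines $u$. So the latter happens for finitely many $u$ only.
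\end{proof}

For a set $B\subset\R$ with $b$ points, put $P(z):=\prod_{a\in B}(z-a)$ and $\rho:=|P'|^{-1/2}$ on $B$. Orthonormalizing the functions $\rho(a)a^k$, $0\le k<b$, in the Euclidean space $\R^B$ gives a basis $v_k=\rho\,p_k$ with $\deg p_k=k$. Define the symmetric matrix $N_B$ by $N_Bv_k=kv_k$. Since $\ee^{\ii tN_B}$ is unitary,
\[
 T_{B,t}(a,a')\,:=\,\big|\ee^{\ii tN_B}(a,a')\big|^2\qquad(a,a'\in B)
\]
is a Markov kernel. On a grid $G=B_1\times\ldots\times B_n$, the tensor products $v_\alpha$ of these bases form an orthonormal basis of $\R^G$. Give the variables weights $e_1,\ldots,e_n\in\N$. Then for $k\in\R$
\begin{equation}\label{Vk}
 V_k\,:=\,\operatorname{span}\Big\{v_\alpha:\sum_ie_i\alpha_i\le k\Big\}
 \,=\,\Big\{g\prod_i\rho_i:\ g\text{ a polynomial of weighted degree}\le k\Big\}.
\end{equation}
Functions on $G$ are identified with multiplication operators, and $\|\cdot\|$ is the Hilbert--Schmidt norm.

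\begin{lemma}\label{Lsym}
For every $a\in B$, the numbers $v_k(a)^2$ form a law on $\{0,\ldots,b-1\}$ with mean $N_B(a,a)=(b-1)/2$. Its variance, averaged over $a\in B$, equals $(b^2-1)/12$.
\end{lemma}

\begin{proof}
Let $\chi:=\operatorname{sgn}P'$. For $j+k\le b-2$, the divided difference $\langle\chi v_j,v_k\rangle=\sum_ap_j(a)p_k(a)/P'(a)$ vanishes. An orthogonal matrix with this pattern of zeros is antidiagonal, so $\chi v_k=\pm v_{b-1-k}$. Since $(v_k(a))$ is an orthogonal matrix too, the $v_k(a)^2$ form a law symmetric about $(b-1)/2$, and the average of these laws is $\UU_b$.
\end{proof}

\begin{lemma}\label{Lsens}
Let $X$ be uniform on a grid $G$, let $I_1,\ldots,I_m$ partition $\{1,\ldots,n\}$, and let $t_1,\ldots,t_m>0$. Obtain $X^{(j)}$ from $X$ by moving the coordinates $i\in I_j$ independently according to $T_{B_i,t_j}$. Then $\phi:=1/(1+f^2)$ and $\Delta_j:=\E(\phi(X)-\phi(X^{(j)}))^2$ satisfy
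\[
 \Big(\sum_{j=1}^m(\Delta_j/t_j)^2\Big)^{1/2}\,\le\,14\,d.
\]
\end{lemma}

\begin{proof}
Let $\omega$ be the measure giving mass $\langle\phi v_\alpha,v_\beta\rangle^2/|G|$ to the pair $(\alpha,\beta)$, and put $\xi_j:=\sum_{i\in I_j}(\alpha_i-\beta_i)$. Let $U:=\exp(\ii t_j\sum_{i\in I_j}N_{B_i})$, with $N_{B_i}$ acting on the $i$th variable. Computing $\|U\phi-\phi U\|^2/|G|$ in the standard basis and in the basis $(v_\alpha)$ gives
\begin{equation}\label{Comm}
 \Delta_j\,=\,\int|\ee^{\ii t_j\xi_j}-1|^2\,\dd\omega\,\le\,2t_j\int|\xi_j|\,\dd\omega.
\end{equation}

Take all weights equal to $1$ in \eqref{Vk}. Let $H_k:V_k\to V_k^\perp$ be multiplication by $\phi$ followed by orthogonal projection. This is a contraction. It vanishes on $(1+f^2)V_{k-2d}$, which is a subspace of $V_k$ with the same dimension as $V_{k-2d}$. Hence $\|H_k\|^2\le\dim V_k-\dim V_{k-2d}$, and
\[
 \int\Big|\sum_j\xi_j\Big|\,\dd\omega\,=\,\int\big||\alpha|-|\beta|\big|\,\dd\omega\,=\,\frac2{|G|}\sum_{k\ge0}\|H_k\|^2\,\le\,4d.
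\]
Exchanging $\alpha_i$ and $\beta_i$ for one $i$ does not change the function $v_\alpha v_\beta$. So the joint distribution of the $\xi_j$ under $\omega$ is invariant under all sign changes. The inequalities of Minkowski and Khinchin now yield
\[
 \Big(\sum_j\Big(\int|\xi_j|\,\dd\omega\Big)^2\Big)^{1/2}\le\int\Big(\sum_j\xi_j^2\Big)^{1/2}\dd\omega
 \,\le\,\sqrt3\int\Big|\sum_j\xi_j\Big|\,\dd\omega\,\le\,4\sqrt3\,d,
\]
and we conclude by \eqref{Comm}.
\end{proof}

The kernel $T_{B,t}$ may essentially just exchange points in pairs. Choosing $B$ at random removes this defect.

\begin{lemma}\label{Lker}
For $2\le q\le d+1$ and $\ell\ge q$, there are $b\in\{2,\ldots,\ell\}$ and $t\in{]0,C/\ell]}$ with the following property. Let $A\subset\R$ have $\ell$ points, let $B$ be a uniformly chosen $b$-subset of $A$, let $Y$ be uniform on $B$, and let $Y'$ be drawn from $T_{B,t}(Y,\cdot)$. Then there is a set $A^+\subset A$ of $\lceil\ell/5\rceil$ points such that, for $a\in A^+$, the law of $Y'$ given $Y=a$ is at least $\nu_a/6$, where $\nu_a$ is a law on $A$ with atoms at most $1/q$.
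\end{lemma}

\begin{proof}
If $\ell\le6q$, take $b=2$ and $t=\pi/2$. Then all entries of $T_{B,t}$ are $1/2$, so each conditional law is at least half the uniform law on $A$.

Otherwise take $b:=1+\lfloor(\ell-1)/(6q)\rfloor$ and $t:=\pi/(b-1)$. We have
\[
 1-T_{B,t}(a,a)\,=\,\sum_{k,k'}v_k(a)^2v_{k'}(a)^2\big(1-\cos(t(k-k'))\big).
\]
By $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$ and by Lemma \ref{Lsym}, we get $\P(Y'\ne Y)\ge\frac4{(b-1)^2}\cdot\frac{b^2-1}{12}\ge\frac13$. As $Y$ is uniform on $A$, at least $\ell/5$ points $a$ satisfy $\P(Y'\ne a\mid Y=a)\ge1/6$. For these, let $\nu_a$ be the law of $Y'$ given $Y=a\ne Y'$. Its atoms are at most $1/q$, since for $a'\ne a$
\[
 \P(Y'=a'\mid Y=a)\,\le\,\P(a'\in B\mid Y=a)\,=\,\frac{b-1}{\ell-1}\,\le\,\frac1{6q}.\qedhere
\]
\end{proof}

\begin{lemma}\label{Lloc}
Let $f$ and $q$ be as in Theorem \ref{T1}, and let each $X_i$ be uniform on a separated set of $q$ points. Then $\P(|f(X)|\ge c\,w(f))\ge c$.
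\end{lemma}

\begin{proof}
Let $p_{i,k}$, $k<q$, be the monic orthogonal polynomials for the law of $X_i$. The divided difference of $p_{i,k}$ at $k+1$ points of the support is $1$, so $|p_{i,k}|\ge1/q$ at one of them, and $\E p_{i,k}(X_i)^2\ge q^{-3}$. If $|\alpha|=d$ and all $\alpha_i<q$, then $\prod_ip_{i,\alpha_i}$ is orthogonal to every monomial of degree at most $d$ other than $x^\alpha$. Bessel's inequality therefore gives $\E f^2\ge q^{-3d}w(f)^2$. Since $f$ is a sum of functions of at most $d$ variables each, hypercontractivity \cite[Theorem 10.21]{OD} gives $\E f^4\le(9q)^d(\E f^2)^2$. Now use the Paley--Zygmund inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Write $w_j:=w(f,I_j)$ and $\Lambda^2:=\sum_j\ell_j^2\min\{1,w_j^2\}$. By conditioning and by Lemma \ref{Lmix}, we may assume that all $w_j>0$, that the blocks $I_j$ cover all indices, and that $X_i$ is uniform on a separated set $A_i$ of $\ell_j$ points for $i\in I_j$. Since constants may be added to $f$, it suffices to prove $\P(|f(X)|\le c)\le C/\Lambda$. In the first three steps we assume $w_j\ge1$ for all $j$.

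\emph{Step 1.} Carry out the construction of Lemma \ref{Lker} independently for all $A_i$, obtaining triples $(B_i,X_i,X_i')$. Let $X^{(j)}$ have the coordinates $X_i'$ for $i\in I_j$ and $X_i$ otherwise. Put
\[
 W_j(x)\,:=\,w\big(f,\{i\in I_j:x_i\in A_i^+\}\big)^2,\qquad\gamma\,:=\,5^{-d}/2,
\]
and call $j$ \emph{mobile} if $W_j(X)\ge\gamma w_j^2$. As $W_j\le w_j^2$ and $\E W_j(X)\ge2\gamma w_j^2$, this has probability at least $\gamma$.

Condition on a value $X=x$ for which $j$ is mobile. We may generate $X^{(j)}$ by first selecting each $i\in I_j$ with $x_i\in A_i^+$ independently with probability $1/6$, then drawing the selected coordinates from the laws $\nu_{x_i}$ and the others from suitable residual laws. The selected set $R$ satisfies $w(f,R)^2\le W_j(x)$ and $\E w(f,R)^2\ge6^{-d}W_j(x)$. So $w(f,R)\ge c$ with probability at least $c$. By Lemma \ref{Lmix}, each $\nu_{x_i}$ is a mixture of uniform laws on $q$-subsets of $A_i$. Hence Lemma \ref{Lloc}, applied to the coordinates in $R$, provides a number $\tau=\tau_d>0$, depending on $d$ only, with
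\[
 \P\big(|f(X^{(j)})|\ge2\tau\mid X=x\big)\,\ge\,c.
\]
If $|f(x)|\le\tau$ and $|f(y)|\ge2\tau$, then the values of $1/(1+f^2/\tau^2)$ at $x$ and $y$ differ by at least $3/10$. We apply Lemma \ref{Lsens} to $f/\tau$ given the $B_i$, average by Minkowski's inequality, and use $t_j\le C/\ell_j$. This gives
\begin{equation}\label{Mobile}
 \sum_j\ell_j^2\,r_j^2\,\le\,C\qquad\text{with}\qquad r_j\,:=\,\P\big(|f(X)|\le\tau,\ j\text{ is mobile}\big).
\end{equation}

\emph{Step 2.} Let $\Gamma_d(\ell)$ be the supremum of $\P(|f(X)|\le\tau_d)$ over all $n$, all $f$ with $w(f)\ge1$, and all $X_i$ uniform on separated sets of $\ell$ points. We show by induction on $d$ that
\begin{equation}\label{One}
 \Gamma_d(\ell)\,\le\,C/\ell\qquad(\ell\in\N).
\end{equation}
To start the induction, put $\tau_0:=1/2$, so that $\Gamma_0=0$. Let $d\ge1$. We may assume $\ell>d$, and we use Step 1 with $m=1$ and $q=d+1$. Put $\delta:=\gamma^2/(10d)$, and let $\iota_i$ be the sum of the $a_\alpha^2$ with $|\alpha|=d$ and $\alpha_i>0$.

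Suppose first that $\iota_i\ge\delta w(f)^2$ for some $i$. Then the coefficients of degree $d-1$ of $\partial_if$ have square sum at least $\delta$. With $\eta:=\tau_{d-1}\sqrt\delta$, we get $\P(|\partial_if(X)|\le\eta)\le\Gamma_{d-1}(\ell)\le C/\ell$. On a line in direction $i$, the set $\{|\partial_if|>\eta\}$ consists of at most $2d$ intervals, and each of them contains at most $1+2\tau/\eta$ points of $A_i$ with $|f|\le\tau$. So $\P(|f(X)|\le\tau)\le C/\ell$.

Otherwise $\Var W_1(X)\le\sum_i\iota_i^2\le d\,\delta\,w(f)^4$, because monomials without common variables contribute independently to $W_1(X)$. By Chebyshev's inequality, the block fails to be mobile with probability at most $1/10$. Mobility depends only on the set $\{i:X_i\in A_i^+\}$. Given this set, the $X_i$ are independent and uniform on separated sets of at least $\ell':=\lceil\ell/5\rceil$ points. So \eqref{Mobile} gives $\P(|f(X)|\le\tau)\le C/\ell+\Gamma_d(\ell')/10$.

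The two cases together yield $\ell\,\Gamma_d(\ell)\le C+\frac12\ell'\,\Gamma_d(\ell')$, and \eqref{One} follows by induction on $\ell$.

\emph{Step 3.} Let $m$ be arbitrary and let $\ell_1$ be the largest $\ell_j$. If $\ell_1^2\ge\Lambda^2/2$, then \eqref{One}, applied given the variables outside $I_1$, shows that $\P(|f(X)|\le\tau)\le C/\Lambda$. Otherwise let $S$ be the sum of $\ell_j^2$ over the mobile $j\ge2$. Then $\E S\ge\gamma\Lambda^2/2$ and $\Var S\le\ell_1^2\Lambda^2$, and $S$ does not depend on the first block. Hence
\begin{align*}
 \P\big(|f(X)|\le\tau\big)
 &\le\,\P\big(S<\gamma\Lambda^2/4\big)\,\Gamma_d(\ell_1)+\frac4{\gamma\Lambda^2}\sum_j\ell_j^2r_j\\
 &\le\,\frac{C\ell_1^2}{\Lambda^2}\cdot\frac1{\ell_1}+\frac C\Lambda\,\le\,\frac C\Lambda
 \qquad[\text{by \eqref{One}, \eqref{Mobile}, Cauchy--Schwarz}].
\end{align*}

\emph{Step 4.} Now allow blocks with $w_j<1$. For such a block put $k:=\lfloor\min\{\ell_j/q,1/w_j\}\rfloor$. For $i\in I_j$, split $A_i$ into $k$ classes by taking every $k$th point, condition on the class of $X_i$, and divide this variable by $k$. This replaces $\ell_j$ by $\lfloor\ell_j/k\rfloor\ge q$ and $w_j$ by $k^dw_j$. Doing so for all these blocks reduces $\Lambda$ at most by a factor $2$, and afterwards every block has $w_j\ge1/2$ or $\ell_j\le2q$. After doubling $f$, every block has $w_j\ge1$ or $\ell_j\le2q$.

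If the blocks with $w_j\ge1$ contribute at least half of $\Lambda^2$, we apply Step 3 to them. If not, the remaining blocks satisfy $\sum w_j^2\ge\Lambda^2/(8q^2)$. Since $w(f,\cdot)^2$ is superadditive, they can be merged into at least $\Lambda^2/(16q^2)-1$ disjoint sets $I$ with $w(f,I)\ge1$. We apply Step 3 to these, with all $\ell_j=q$. This suffices, as the claim is trivial for bounded $\Lambda$.
\end{proof}

Theorem \ref{T2} requires three more lemmas. From now on we assume $\ell>d$ and $Q(X_i,0)\le1/\ell$ for all $i$. In Lemmas \ref{Ltree} and \ref{Ltwo}, $m$ is any strictly positive real number. Fixing $k<m$ variables of an $m$-robust polynomial leaves an $(m-k)$-robust one.

\begin{lemma}\label{Ltree}
One can reveal, adaptively, fewer than $m/2$ of the variables occurring in $f$ so that in the end either $f$ has become the zero polynomial, or the conditional probability of $f(X)=0$ is at most $C/(\ell\sqrt m)$. In particular, for $m$-robust $f$,
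\begin{equation}\label{Order}
 \P\big(f(X)=0\big)\,\le\,\frac C{\ell\sqrt m}.
\end{equation}
\end{lemma}

\begin{proof}
Stop if the current polynomial is constant. Otherwise take a maximal family of its monomials of highest degree in pairwise disjoint sets of variables. If the family has at least $m/(2d^2)$ members, stop and use \eqref{Atoms}. If not, reveal its fewer than $m/(2d)$ variables. By maximality this lowers the degree, so it happens at most $d$ times.
\end{proof}

\begin{lemma}\label{Ltwo}
If $f$ is $m$-robust and $g,h$ are coprime real polynomials of degree at most $d$, then
\[
 \P\big(f(X)=g(X)=h(X)=0\big)\,\le\,\frac C{\ell^2\sqrt m}.
\]
\end{lemma}

\begin{proof}
By \eqref{Order}, we may assume $\ell>2d^2$. We use induction on $\deg g$, the event being empty for constant $g$. After factoring, we may take $g$ irreducible. Let $x_i$ occur in $g$, and let $g_0$ be the leading coefficient of $g$ with respect to $x_i$. Then $g_0$ and $g$ are coprime and $\deg g_0<\deg g$. So the induction hypothesis covers the part of the event where $g_0(X)=0$.

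The ideal generated by $g$ and $h$ contains a polynomial $r\ne0$ of degree at most $2d^2$ which is free of $x_i$, namely $h$ itself or the resultant. Apply Lemma \ref{Ltree} to $r$. By the Schwartz--Zippel lemma, $r$ becomes the zero polynomial with probability at most $2d^2/\ell$. In that case $f$ is still $m/2$-robust, and \eqref{Order} applies. In the other case, $r(X)=0$ has conditional probability at most $C/(\ell\sqrt m)$, and given all variables but $X_i$, the event $g(X)=0\ne g_0(X)$ has probability at most $d/\ell$.
\end{proof}

\begin{lemma}\label{Lalg}
Let $f$ have degree $d$ and be irreducible over $\CC$. For all but at most $2d$ of the variables $x_i$ occurring in $f$, there is a real polynomial $\psi_i$ of degree $e_i\in\{1,\ldots,d\}$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $f$ is a polynomial in $y=\psi_i(x_i)$ and the other variables;
\item if $f_{i,a}$ denotes the result of putting $y=a$, then for all but at most $C$ real numbers $a$, the polynomial $f_{i,a}$ is coprime to every $f_{i,a'}$ with $a'\ne a$.
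\end{enumerate}
\end{lemma}

\begin{proof}
For $d=1$ take the identity for $\psi_i$. Let $d\ge2$, and suppose that $x_n$ occurs in $f$. The function field $K$ of the complex hypersurface $f=0$ has degree at most $d$ over the rational function field $\CC(x_1,\ldots,x_{n-1})$. For $i<n$, let $K_i$ be the algebraic closure of $\CC(x_i)$ in $K$. The $K_i$ are algebraically independent over $\CC$, hence linearly disjoint, so that $\prod_i[K_i:\CC(x_i)]\le d$. (For the field theory used here, see \cite[Chapter VIII, \S4]{Lang}.) We discard the at most $d-1$ variables with $K_i\ne\CC(x_i)$, the variable $x_n$, and the variables of one fixed monomial $x^\beta$ of degree $d$ of $f$.

Let $x_i$ be one of the remaining variables. Then $K$ is a regular extension of $\CC(x_i)$, so $f$ is absolutely irreducible, and of degree $d$, as a polynomial over $\CC(x_i)$. By \cite[Theorem 7]{Kal}, a polynomial of degree at most $d$ has lower degree or fails to be absolutely irreducible exactly if its coefficients are a common zero of certain universal integer polynomials. Their degrees are at most $12d^6$, whatever the number of variables. Hence $f|_{x_i=z}$ is irreducible over $\CC$ for all but $C$ complex numbers $z$.

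The coefficients of $f$ with respect to the other variables lie in $\R[x_i]$ and are not all constant. By the polynomial case of L\"uroth's theorem \cite[Chapter 1]{Schi}, they generate over $\R$ a field $\R(\psi_i)$ with a polynomial $\psi_i$, and they have the form $u_\kappa(\psi_i)$ with polynomials $u_\kappa$. This gives (i).

Now $y$ is a rational function of $u(y):=(u_\kappa(y))_\kappa$. So only finitely many complex pairs $a\ne a'$ have $u(a)=u(a')$. The derivative $u'$ has finitely many zeros as well. Thus the polynomials $(u_\kappa(a)-u_\kappa(a'))/(a-a')$ have finitely many common zeros, and by B\'ezout's theorem at most $d^2$. Finally, if $f_{i,a}$ is irreducible and not coprime to $f_{i,a'}$, then the two are equal, since both have degree $d$ and the same nonzero coefficient of $x^\beta$. This means $u(a)=u(a')$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
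We first prove \eqref{Main2}. Factors of $m$-robust polynomials are $m$-robust, and their degrees add up. So let $f$ be irreducible over $\R$ and of degree exactly $d$. By \eqref{Order}, we may assume that $\ell$ and $m$ are large in terms of $d$. Lowering $\ell$ by less than $L:=d!$, we may assume that $L$ divides $\ell$. If $f$ is reducible over $\CC$, then $f=\pm(g^2+h^2)$ with coprime real $g,h$, and Lemma \ref{Ltwo} suffices. So let $f$ be irreducible over $\CC$. We may assume that it has a real zero, and then at least $m$ variables occur in it.

Put $r:=m-2d$, and number the variables so that Lemma \ref{Lalg} applies to $x_1,\ldots,x_r$. Expanding $f$ in the bases $x_i^j\psi_i^k$, $0\le j<e_i$, of the spaces $\R[x_i]$, we see that $f$ is a polynomial in $y_i=\psi_i(x_i)$, $i\le r$, and in the remaining $x_i$. Its weighted degree in $y$, for the weights $e_i$, is at most $d$, since the products of basis elements have distinct leading monomials. So it is at most $d':=e_0\lfloor d/e_0\rfloor$, where $e_0:=\gcd(e_1,\ldots,e_r)$.

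The variable $Y_i:=\psi_i(X_i)$ has atoms at most $1/b_i$, where $b_i:=\ell/e_i$. By Lemma \ref{Lmix} we can introduce, independently for $i\le r$, random sets $B_i\subset\psi_i(\R)$ of $b_i$ points such that $Y_i$ is uniform on $B_i$ given $B_i$. Condition on these sets and on the $X_i$ with $i>r$. Then $f$ becomes a polynomial $F(y)$ on $G:=B_1\times\ldots\times B_r$, with zero set $Z$ say, and
\[
 \P\big(f(X)=0\big)\,=\,\E\,|Z|/|G|.
\]
We use the spaces \eqref{Vk} with the weights $e_i$, and we put
\[
 M_i\,:=\,e_i\Big(N_{B_i}-\frac{b_i-1}2\Big),\qquad M\,:=\,\sum_{i\le r}M_i,\qquad\mu\,:=\,\sum_{i\le r}e_i\frac{b_i-1}2.
\]
Regard $\R^Z$ as a subspace of $\R^G$, and let $K_-:=\R^Z\cap V_\mu$ and $K_+:=\R^Z\cap V_\mu^\perp$. The orthogonal complement of $\1_ZV_\mu$ in $\R^Z$ is $K_+$. The subspace $FV_{\mu-d'}$ of $V_\mu$ is annihilated by $\1_Z$, and its dimension is at least $\dim V_{\mu-d'}-\dim K_-$. Therefore
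\begin{equation}\label{Count}
 |Z|\,\le\,\dim V_\mu-\dim V_{\mu-d'}+\dim K_-+\dim K_+.
\end{equation}

Let $s:=\ell^{3/4}\sqrt r$, and let $D$ be the spectral projection of $M$ for $]-s,s[$. Let $\Pi$ be the orthogonal projection onto $K_-$ or $K_+$. We have $M=-|M|$ on $V_\mu$ and $M=|M|$ on $V_\mu^\perp$. Using also $|M|\ge s(1-D)$ and $\Pi\le\1_Z$, we get
\[
 s\big(\tr\Pi-\tr(\1_ZD)\big)\,\le\,\tr(\Pi|M|)\,=\,|\tr(\Pi\,\1_ZM\1_Z)|\,\le\,\sqrt{|Z|}\;\|\1_ZM\1_Z\|.
\]
Hence \eqref{Count} yields $\P(f(X)=0)\le J_1+2J_2+2J_3$, with
\[
 J_1:=\frac{\dim V_\mu-\dim V_{\mu-d'}}{|G|},\qquad
 J_2:=\E\,\frac{\sqrt{|Z|}\,\|\1_ZM\1_Z\|}{s\,|G|},\qquad
 J_3:=\E\,\frac{\tr(\1_ZD)}{|G|}.
\]

The main term $J_1$ is the probability that $\sum_ie_i\alpha_i\in{]\mu-d',\mu]}$, for independent $\alpha_i$ with laws $\UU_{b_i}$. Write $e_i\alpha_i=L\alpha_i'+e_i\alpha_i''$, with $\alpha_i'$ and $\alpha_i''$ independent and of laws $\UU_{\ell/L}$ and $\UU_{L/e_i}$. Modulo $L$, the sum $\sum_ie_i\alpha_i''$ is uniform on the $L/e_0$ multiples of $e_0$. So $\sum_ie_i\alpha_i$ is a multiple of $e_0$ with atoms at most $(e_0/L)\,c_{\ell/L,r}$. The interval contains $d'/e_0$ such multiples, and \eqref{MRineq} gives
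\begin{equation}\label{J1}
 J_1\,\le\,\frac dL\,c_{\ell/L,r}\,<\,d\,\sqrt{\frac6{\pi(\ell^2-L^2)(m-2d)}}.
\end{equation}

Next consider $J_2$. By Lemma \ref{Lsym}, the matrices $M_i$ have zero diagonal. So $M(y,y')=0$ unless $y$ and $y'$ differ in exactly one coordinate. Since $B_i$ is independent of the $X_k$ with $k\ne i$,
\[
 \E\,\frac{\|\1_ZM\1_Z\|^2}{|G|}\,=\,\sum_{i\le r}\E\,\frac1{b_i}\sum_{a\ne a'\in B_i}M_i(a,a')^2\,P_i(a,a'),
\]
where $P_i(a,a'):=\P(f_{i,a}(X)=f_{i,a'}(X)=0)$. For $a\in\psi_i(\R)$, the polynomial $f_{i,a}$ is $(m-1)$-robust, so $P_i(a,a')\le C/(\ell\sqrt m)$ by \eqref{Order}. For all but $C$ values of $a$, Lemmas \ref{Ltwo} and \ref{Lalg} improve this to $C/(\ell^2\sqrt m)$. Moreover
\[
 \sigma_i^2(a)\,:=\,\sum_{a'}M_i(a,a')^2\,\le\,\ell^2/4,
\]
because the eigenvalues of $M_i$ lie in $[-\ell/2,\ell/2]$. As $b_i\ge\ell/d$, the expectation above is at most $Cr/\sqrt m$. The Cauchy--Schwarz inequality and \eqref{Order} give
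\begin{equation}\label{J2}
 J_2\,\le\,\frac Cs\Big(\frac1{\ell\sqrt m}\cdot\frac r{\sqrt m}\Big)^{1/2}\,=\,\frac{C\,\ell^{-1/4}}{\ell\sqrt m}.
\end{equation}

Finally, $J_3=\E[\1_{\{f(X)=0\}}D(Y,Y)]$ with $Y:=(Y_1,\ldots,Y_r)$. The numbers $v_\alpha(y)^2$ form a product law. So by Lemma \ref{Lsym}, $D(y,y)=\P(|\sum_i\zeta_i|<s)$ for independent centered $\zeta_i$ with $|\zeta_i|\le\ell/2$ and variances $\sigma_i^2(y_i)$. On the event
\[
 \Omega\,:=\,\Big\{\sum_{i\le\lceil r/2\rceil}\sigma_i^2(Y_i)\ge r\ell^2/64\Big\},
\]
the Berry--Esseen theorem gives $D(Y,Y)\le C(\ell^{-1/4}+m^{-1/2})$. The variables $\sigma_i^2(Y_i)$ are independent and bounded by $\ell^2/4$, with means $(\ell^2-e_i^2)/12\ge\ell^2/16$. So $\Omega$ fails with probability at most $C/m$. Given the $(X_i,B_i)$ with $i\le\lceil r/2\rceil$, which determine $\Omega$, the polynomial $f$ is still $m/2$-robust. Using \eqref{Order} on $\Omega$ and on its complement, we obtain
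\begin{equation}\label{J3}
 J_3\,\le\,\frac{C\,(\ell^{-1/4}+m^{-1/2})}{\ell\sqrt m}.
\end{equation}
Inequalities \eqref{J1}, \eqref{J2} and \eqref{J3} prove \eqref{Main2}.

For the matching lower bound, let $X_1,\ldots,X_m$ have law $\UU_\ell$, and let $k_1,\ldots,k_d$ be the $d$ most probable values of their sum $S$. The polynomial $\prod_{j}(x_1+\ldots+x_m-k_j)$ is $m$-robust. Put $\sigma^2:=m(\ell^2-1)/12$, fix $\varepsilon>0$, and let $\Phi$ be the standard normal distribution function. As $\min\{\ell,m\}\to\infty$, the interval $[\E S-\varepsilon\sigma,\E S+\varepsilon\sigma]$ contains $(2\varepsilon+o(1))\sigma$ integers, and by the Berry--Esseen theorem its probability tends to $2\Phi(\varepsilon)-1$. The mean probability of the $k_j$ is at least that of these integers. Hence
\[
 \liminf\,\sigma\,c^{(d)}_{\ell,m}\,\ge\,d\,\frac{2\Phi(\varepsilon)-1}{2\varepsilon}.
\]
Letting $\varepsilon\to0$ gives $\liminf\ell\sqrt m\,c^{(d)}_{\ell,m}\ge d\sqrt{6/\pi}$.
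\end{proof}

\end{document}
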